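\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{convention}[theorem]{Convention}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hs}{\mathscr H}
\newcommand{\Es}{\mathscr E}
\newcommand{\Gs}{\mathscr G}
\newcommand{\Tc}{\mathscr T}
\newcommand{\hh}{\mathfrak h}
\newcommand{\qq}{\mathfrak q}
\newcommand{\xx}{\mathfrak x}
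\newcommand{\Yc}{\mathcal Y}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Bmf}{\mathsf B}
\newcommand{\bb}{\mathsf b}
\newcommand{\sfs}{\mathsf s}
\newcommand{\tg}{\widetilde\gamma}
\newcommand{\tF}{\widetilde F}
\newcommand{\hP}{\widehat\Psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{A Dynamic Central Limit Theorem for Mean-Field Quantum Filtering\\
in Infinite Dimensions, under Nondegenerate\\ Diffusive and Counting Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open Problem 3 of Kolokoltsov's survey on quantum filtering (2026) asks for a dynamic central limit theorem for $N$ continuously observed particles with mean-field interaction. Kar proved tightness in finite dimension, for pure states and perfect homodyne detection, and obtained convergence under a decorrelation hypothesis. We prove convergence, with an explicit limit, on any separable Hilbert space, for a bounded interaction and a product initial state, pure or mixed. The measurement may combine diffusive and counting channels, the detectors may be imperfect, and the Hamiltonian and coupling operators may be unbounded. Two one-particle conditions are required: the linear filtering equation is well posed and conservative, and the law of the mean-field record is equivalent to the reference Wiener--Poisson law. We verify the second for bounded couplings with injective jump operators, for resonance fluorescence, and for arbitrary couplings when every detector has efficiency below one and every counter has dark counts. The rescaled difference between the tagged conditional state and the mean-field filter run on the tagged record converges as a trace-class-valued process, jointly with the finite-dimensional distributions of the empirical field. The limit is Gaussian conditionally on that record. For diffusive channels with bounded couplings and any self-adjoint Hamiltonian both conditions are automatic, and we also obtain the joint functional limit under the innovation coupling used by Kar.
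\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The problem}

Let $N$ identical quantum particles with state space $\Hs$ interact through $N^{-1}\sum_{i<j}A_{ij}$, and let each be watched by its own detectors. Given all $N$ records, particle $j$ has a conditional state $\Gamma^{(j)}_t$. Kolokoltsov \cite{Kol21} showed that this state approaches a one-particle filter. The Hamiltonian of that filter contains a mean field $\Bmf(\eta_t)$, where $\eta_t$ is its own average. This law of large numbers is known in infinite dimensions for bounded coupling operators \cite{BGH,Kol26}, and in finite dimension for mixed states and inefficient detection \cite{Guo}. The corresponding central limit theorem is Open Problem 3 of \cite{Kol26}.

The closest earlier work is that of Kar \cite{Kar}. There $\Hs=\C^d$, the initial state is a pure product, and each particle has one perfect homodyne channel. With $\gamma$ the mean-field filter driven by the innovation $B_1$ of particle $1$, the objects studied are
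\begin{equation}\label{eq:FG}
F^N_t=\sqrt N\big(\Gamma^{(1)}_t-\gamma_t\big),\qquad
G^N_t=\sqrt N\Big(\frac1N\sum_{j}\Gamma^{(j)}_t-\eta_t\Big).
\end{equation}
By \cite[Thm.~13.3]{Kar}, the triple $(B_1,F^N,G^N)$ is tight and each limit point $(W,F,G)$ satisfies
\begin{equation}\label{eq:Kar}
\begin{aligned}
dG_t&=\big(\Lc_tG_t-i[\Bmf(G_t),\eta_t]\big)dt+d\mathcal W_t,\\
dF_t&=\big(\Lc_tF_t-i[\Bmf(G_t),\gamma_t]\big)dt+D\Mc[\gamma_t](F_t)\,dW_t+dV_t .
\end{aligned}
\end{equation}
Here $\Lc_t$ and $\Mc$ are the drift and noise coefficients of the filter, and $V,\mathcal W$ are continuous square-integrable martingales orthogonal to $W$. The law of $(V,\mathcal W)$ is not determined. The main theorem \cite[Thm.~13.1]{Kar} derives convergence from a hypothesis which the same paper shows to fail for generic data, and \cite[Cor.~13.2]{Kar} derives it from a conjecture. Infinite dimensions, unbounded coefficients and counting measurement are listed as open in \cite[\S14.2]{Kar}.

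\subsection{The form of the limit}

We treat these three extensions together, with no decorrelation input. Throughout, $\Hs$ is separable, $A$ is bounded, and the initial state is $\gamma_0^{\otimes N}$ for an arbitrary density operator $\gamma_0$. Three points shape the statement.

\emph{The measurement.} We use only that the linear one-particle equation has an isometric flow with c\`adl\`ag paths, and that the likelihood of the mean-field record is almost surely positive (Assumption \ref{ass}). Proposition \ref{prop:nd} checks positivity in three classes. One of them contains continuous position measurement at any efficiency below one.

\emph{The comparison filter.} The basic comparison is with the mean-field filter $\tg_t(Y_1)$ run on the record $Y_1$ of the tagged particle:
\[
\tF^N_t=\sqrt N\big(\Gamma^{(1)}_t-\tg_t(Y_1)\big).
\]
This filter makes sense for every type of channel. It can also be computed from $Y_1$ alone, whereas computing $B_1$ requires the $N$-particle filter.

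\emph{The Gaussian input.} The other particles enter the limit through one isonormal process $\xi$, independent of the tagged record. What has been observed of $\xi$ at time $t$ is its restriction to the range of an explicit orthogonal projection $\Pi_t$. The limit is linear in this restriction, with coefficients that depend on the tagged record; see \eqref{eq:limit}.

Theorem \ref{thm:main} proves, under Assumption \ref{ass}, that $\tF^N$ converges in the Skorokhod space over the trace class, jointly with the finite-dimensional distributions of $G^N$ in Hilbert--Schmidt norm. For bounded couplings $G^N$ also converges as a process (Theorem \ref{thm:G}). If moreover all channels are diffusive, Assumption \ref{ass} is automatic and the pair \eqref{eq:FG} converges as a process, for any self-adjoint Hamiltonian and any efficiencies (Theorem \ref{thm:innov}). This last case contains the setting of \cite{Kar}.

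\subsection{Method}

We work with the linear filtering equation under a reference measure \cite{BH}, and represent mixed states and lost signal by hidden variables. These devices are standard, and Guo \cite{Guo} uses them for the law of large numbers. A particle together with its noise is then a vector in a larger Hilbert space. After the one-particle motion is factored out, only a closed mean-field system with a bounded interaction remains.

For that system we count excitations as in \cite{Pickl,RS,LNS}, and we linearise fluctuation observables in the manner of Hepp \cite{Hepp} and of Ben Arous, Kirkpatrick and Schlein \cite{BKS}. Fluctuation observables of unconditioned open systems are studied in \cite{BCFN}. The estimates we need are proved below.

The new step is the conditioning on the records. Up to a small error, each one-excitation vector is $(\Phi_1+i\Phi_2)\Psi$, where $\Psi$ is the state vector, $\Phi_1$ is a real statistic of the records, and $\Phi_2$ is an observable commuting with them. Conditioning and taking the real part removes $\Phi_2$ exactly (Proposition \ref{prop:reg}). The tagged particle is handled by removing it from the system, as in the cavity method \cite{MPV}. No hierarchy of correlations appears.

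\subsection{Contents}

Sections \ref{sec:model} and \ref{sec:objects} define the model and the limit. Section \ref{sec:finite} contains the estimates at finite $N$, Section \ref{sec:mart} the conditioning argument, and Section \ref{sec:clt} the limit theorems. Section \ref{sec:status} says what is not covered.

\section{The model, notation, and basic facts}\label{sec:model}

Fix $T>0$ and a separable complex Hilbert space $\Hs$. Inner products are linear in the second argument. The trace class and the Hilbert--Schmidt class are $(\Tc^1,\|\cdot\|_1)$ and $(\Tc^2,\|\cdot\|_2)$. The interaction $A$ is a bounded self-adjoint operator on $\Hs\otimes\Hs$ that commutes with the exchange of the factors. We put $\Bmf(\rho)=\Tr_2(A(1\otimes\rho))$, so that $\|\Bmf(\rho)\|\le\|A\|\|\rho\|_1$. Constants $C$ depend only on $T$ and $\|A\|$, except in Subsections \ref{ssec:G} and \ref{ssec:innov}, where they may also depend on the couplings.

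\subsection{Records and monitored evolutions}

The record $Y$ of one particle is the coordinate process on $\Omega=D([0,T];\R^{d_Y})$. Under the reference law $Q$ its components are independent Wiener or Poisson processes. Its completed filtration satisfies $\Yc_{t-}=\Yc_t=\Yc_{t+}$.

Unobserved variables live on a probability space $(\Omega',\Fc',Q')$ with separable $L^2$. On $\Omega\times\Omega'$ we fix a right-continuous filtration with $\Yc_t\subset\Fc_t\subset\Yc_t\otimes\Fc'$ up to null sets, and set
\[
\Es=L^2(Q';\Hs),\qquad \hh_t=L^2(\Fc_t,Q\otimes Q';\Hs),\qquad \hh=\hh_T\subset L^2(Q;\Es).
\]
Let $E_t$ be the orthogonal projection of $\hh$ onto $\hh_t$. Operators on $\Hs$ act pointwise on $\hh$. For $u,v\in\hh$ define
\[
\ip uv_t=\E_Q\big[\ip uv_\Es\,\big|\,\Yc_t\big],\qquad |u|_t=\ip uu_t^{1/2}.
\]
Equivalently, $\E_Q[f\ip uv_t]=\ip u{fv}$ for $f\in L^\infty(\Yc_t)$. Hence an operator $O$ that commutes with $L^\infty(\Yc_t)$ satisfies $|Ou|_t\le\|O\||u|_t$, and it preserves $\ip\cdot\cdot_t$ if it is an isometry. For $u\in\hh_t$ we have $|u|_t=\|u\|_\Es$.

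A \emph{monitored evolution} is a family of linear isometries $U_{t,s}:\hh_s\to\hh_t$, $0\le s\le t\le T$, such that
\begin{enumerate}
\item[(M1)] $U_{s,s}=1$ and $U_{t,r}U_{r,s}=U_{t,s}$;
\item[(M2)] $U_{t,s}f=fU_{t,s}$ for $f\in L^\infty(\Yc_s)$;
\item[(M3)] for $u\in\hh_s$, the process $(U_{t,s}u)_{t\ge s}$ has a version with c\`adl\`ag paths in $\Es$.
\end{enumerate}
Suprema over time are taken over a countable dense set containing $T$. For c\`adl\`ag processes this gives the full supremum.

\begin{lemma}[Time integrals]\label{lem:max}
Let $r\in L^1([0,T];\hh)$ and $R_t=\int_0^tr_s\,ds$.
\begin{enumerate}
\item[(a)] If $\Psi\in\hh$ is a unit vector and $\PP=|\Psi|_T^2\,Q$, then
$\PP\big(\sup_t|R_t|_t/|\Psi|_t>\lambda\big)\le\lambda^{-2}\|r\|_{L^1}^2$.
\item[(b)] Suppose $r_s\in\mathfrak k_s$ for an increasing family of closed subspaces $\mathfrak k_s$. Then $r$ is an $L^1$ limit of finite sums $\sum_l1_{(s_l,s_l']}\,e_l$ with $e_l\in\mathfrak k_{s_l}$.
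\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Cauchy--Schwarz, $\|R_t\|_\Es^2\le M:=\|r\|_{L^1}\int_0^T\|r_s\|_\Es^2\,\|r_s\|_\hh^{-1}ds$, and $\E_QM=\|r\|_{L^1}^2$. The ratio $\E_Q[M|\Yc_t]/|\Psi|_t^2$ is a nonnegative $\PP$-supermartingale with mean at most $\E_QM$. Apply the maximal inequality.

(b) On each interval of a fine uniform grid, replace $r$ by its average over the preceding interval, and by $0$ on the first one.
\end{proof}

\begin{lemma}[Products and perturbations]\label{lem:pert}
A tensor product of monitored evolutions is a monitored evolution for the joint record. If $U$ is a monitored evolution and $X_t$ is a bounded, strongly measurable family of self-adjoint operators on $\Hs$, then
\begin{equation}\label{eq:pert}
U^X_{t,s}=U_{t,s}-i\int_s^tU_{t,r}X_rU^X_{r,s}\,dr
\end{equation}
has a unique bounded solution, and $U^X$ is a monitored evolution.
\end{lemma}

\begin{proof}
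By (M1) and (M2), $\|U_{t,s}u\|_\Es^2=|U_{T,s}u|_t^2$ is a uniformly integrable martingale. For a tensor product, (M1) is clear and (M2) follows by a monotone class argument. Property (M3) holds for finite sums of product vectors, and it extends by density and Doob's inequality.

Uniform integrability and (M3) make $t\mapsto U_{t,s}u$ right-continuous in $\hh$. So the partial isometries $U_r:=U_{T,r}E_r$ are strongly right-continuous, and their ranges increase. The family $U_rX_rU_r^*$ is bounded, self-adjoint and strongly measurable. Let $P_{t,s}$ be its unitary propagator, given by the Dyson series. The series shows that $P_{t,s}$ commutes with $L^\infty(\Yc_s)$ and maps $U_s\hh$ into $U_t\hh$. Hence $U^X_{t,s}=U_t^*P_{t,s}U_s$ is isometric, satisfies (M1) and (M2), and solves \eqref{eq:pert}. Uniqueness follows from Gr\"onwall's lemma.

Finally, $U^X_{t,s}u=U_{t,s}u+U_t^*\int_s^tr_{s'}\,ds'$ with $r_{s'}\in U_{s'}\hh$. If $r$ is a step function as in Lemma \ref{lem:max}(b), the last term is c\`adl\`ag by (M3) for $U$. Lemma \ref{lem:max}(a), with a constant $\Psi$, shows that these approximations converge uniformly in probability. This gives (M3).
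\end{proof}

We say that $U^X$ is $U$ \emph{perturbed by} $X$. By uniqueness in \eqref{eq:pert}, successive perturbations add, and perturbing each factor of a tensor product perturbs the product by the sum.

\subsection{The $N$-particle dynamics}

Fix a monitored evolution $U$ and an $\Fc_0$-measurable random unit vector $\psi_0$ on $\Omega'$, and put $\gamma_0=\E_{Q'}\kb{\psi_0}{\psi_0}$. Every density operator can be written in this form. Let $\Uc$ be $U^{\otimes N}$ perturbed by $N^{-1}\sum_{i<j}A_{ij}$, and define
\begin{equation}\label{eq:model}
\Psi_t=\Uc_{t,0}\psi_0^{\otimes N},\qquad
\PP^N=|\Psi_T|_T^2\,Q^{\otimes N},\qquad
\Gamma^N_t=\frac{\E_{Q'^{\otimes N}}\kb{\Psi_t}{\Psi_t}}{|\Psi_t|_t^2}.
\end{equation}
On $\hh^{\otimes N}$, conditional inner products refer to the filtration $\Yc^N_t$ of all the records $Y_1,\dots,Y_N$. The measure $\PP^N$ is the physical law of the records, and $\Gamma^N_t$ is the conditional state. Its one-particle marginals $\Gamma^{(j)}_t$ are exchangeable and c\`adl\`ag in $\Tc^1$.

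\subsection{Belavkin equations}\label{ssec:bel}

The main example is the flow of the linear equation
\begin{equation}\label{eq:sse}
d\chi_t=-\Big(iH+\tfrac12\sum_aL_a^*L_a+\tfrac12\sum_b(J_b^*J_b-1)\Big)\chi_t\,dt
+\sum_aL_a\chi_t\,dZ^a_t+\sum_b(J_b-1)\chi_{t-}\,dZ^b_t .
\end{equation}
The coefficients are fixed operators and the sums are finite. The $Z^a$ are Wiener processes and the $Z^b$ are unit-rate Poisson processes, all independent. The detectors are modelled as follows.
\begin{itemize}
\item A diffusive channel of efficiency $\kappa_a\in[0,1]$ has $Z^a=\sqrt{\kappa_a}\,Y^a+\sqrt{1-\kappa_a}\,Y'^a$, with $Y'^a$ a hidden Wiener process.
\item A counter of efficiency $\kappa_b\in[0,1]$ and dark count rate $\delta_b\ge0$ has a record $Y^b$ of $Q$-rate $\kappa_b+\delta_b$. Each click is marked genuine with probability $\kappa_b/(\kappa_b+\delta_b)$. The process $Z^b$ is the sum of the genuine clicks and a hidden Poisson process $Y'^b$ of rate $1-\kappa_b$.
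\end{itemize}
The marks, the processes $Y'$ and the vector $\psi_0$ are independent variables on $\Omega'$, and $\Fc_t$ is generated by $\psi_0$ and by $Y,Y',Z$ up to time $t$.

Call \eqref{eq:sse} \emph{conservative} if its strong solutions, extended by density if necessary, define a linear flow $U_{t,s}:\hh_s\to\hh_t$ that satisfies (M1) and (M2), has c\`adl\`ag paths in $\Hs$, and makes $\|\chi_t\|_\Hs^2$ a martingale. Such a flow is a monitored evolution. Indeed, by Jensen's inequality,
\[
\E_{Q'}\big(\|\chi_t\|_\Hs^2-\lambda\big)_+\le\E\big[(\|\chi_T\|_\Hs^2-\lambda)_+\,\big|\,\Yc_t\big],
\]
and by Doob's inequality the supremum of the right side decreases to $0$ almost surely as $\lambda\to\infty$. So for almost every record the variables $\|\chi_t\|^2_\Hs$ are uniformly $Q'$-integrable, and Vitali's theorem gives (M3).

If $H$ is self-adjoint and the couplings $L_a,J_b$ are bounded, then \eqref{eq:sse} is conservative, since in the interaction picture of $H$ it has bounded coefficients \cite{BH}. In this case $\Psi_t$ solves the $N$-particle version of \eqref{eq:sse}, by variation of constants, and \eqref{eq:model} is the usual $N$-particle filter. For unbounded couplings, \eqref{eq:model} is its mild formulation.

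Unbounded examples come from Fagnola and Mora \cite[Thms.~2.5 and 3.1]{FM}. Take $\Hs=L^2(\R^d)$, $L_a=x_a$ and $H=-\Delta+v$, where $v\in C^2$ is real, $|v|+|\Delta v|=O(1+|x|^2)$ and $|\nabla v|=O(1+|x|)$. They prove that, for data with $\E\|(-\Delta+|x|^2)\chi_0\|^2<\infty$, there is a unique continuous strong solution along which this quantity stays bounded, and that $\|\chi_t\|^2$ is a martingale. By density and Doob's inequality the equation is conservative.

\section{The limiting objects and the coupling}\label{sec:objects}

\subsection{The reference filter}

For a measurable path of states $\eta$, let $K$ be $U$ perturbed by $\Bmf(\eta_t)$, and put $\phi_t=K_{t,0}\psi_0$. Two paths give
$\|\phi_t-\phi'_t\|\le\|A\|\int_0^t\|\eta_s-\eta'_s\|_1ds$. Picard iteration therefore yields a unique path with $\eta_t=\E_{Q\otimes Q'}\kb{\phi_t}{\phi_t}$. We fix this $\eta$ and the associated $K$, and set
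\[
\varrho_t=|\phi_t|_t^2,\qquad P=\varrho_T\,Q,\qquad \tg_t=\varrho_t^{-1}\,\E_{Q'}\kb{\phi_t}{\phi_t}.
\]
Thus $P$ is the law of the mean-field record, $\tg_t$ is the mean-field filter as a function of that record, and $\E_P\tg_t=\eta_t$.

\begin{assumption}[Standing hypotheses]\label{ass}
The interaction $A$ is bounded, the system is given by \eqref{eq:model} for a monitored evolution $U$, and the record is \emph{nondegenerate}: $\varrho_T>0$ $Q$-almost surely.
\end{assumption}

Since $\varrho$ is a martingale, it follows that $\inf_t\varrho_t>0$ almost surely. So $\tg$ is defined and c\`adl\`ag for almost every record.

\begin{convention}[Coupling]
On $(\Omega^N,\PP^N)$ we put $\tF^N_t=\sqrt N(\Gamma^{(1)}_t-\tg_t(Y_1))$, and $G^N$ is given by \eqref{eq:FG}.
\end{convention}

\begin{proposition}[Nondegenerate records]\label{prop:nd}
For equation \eqref{eq:sse} and any $\gamma_0$, the record is nondegenerate in each of the following cases.
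\begin{enumerate}
\item[(a)] $H$ is self-adjoint, all couplings are bounded, and every $J_b$ is injective. This includes the case without counters.
\item[(b)] The equation is conservative, every efficiency is less than $1$, and every counter has $\delta_b>0$.
\item[(c)] $\Hs=\C^2$ with orthonormal basis $e_0,e_1$, the only channel is a perfect counter with $J$ a nonzero multiple of $\kb{e_0}{e_1}$, and $\ip{e_1}{(H+\Bmf(\gamma_0))e_0}\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Between jumps, $\|\phi_t\|_\Hs^2$ solves a scalar linear equation with bounded coefficients, so it cannot reach $0$. The jumps do not annihilate $\phi_t$.

(b) Write $\|\phi_T\|_\Hs^2=g(\psi_0,(Z^a),(Z^b))$, where $g\ge0$ has mean one. Given $Y$, all recorded clicks are dark with a probability $\pi(Y)>0$, and on that event $Z^b=Y'^b$. Hence
\[
\varrho_T\ge\pi(Y)\,\E\big[\bar g((Z^a))\,\big|\,(Y^a)\big],\qquad \bar g(z):=\E_{Q'}\,g(\psi_0,z,(Y'^b)).
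\]
Poisson laws with positive rates are equivalent on $[0,T]$, so $\bar g$ is not almost everywhere zero. The conditional expectation is the second quantisation of the contraction $\operatorname{diag}(\sqrt{\kappa_a})$, which has norm less than one. Such an operator maps every nonzero nonnegative function to an almost everywhere positive one \cite[\S I.4]{Simon}; see also \cite{Borell}.

(c) Here $\eta$ solves a polynomial differential equation, so it is real analytic. Between clicks, $\phi_t$ agrees with a nonzero solution $\chi$ of a linear equation with analytic coefficients on $[0,T]$. Suppose $\ip{e_1}{\chi_t}$ vanished identically. Then $\chi_0$ would be a nonzero multiple of $e_0$, and differentiating at $0$ would give $\ip{e_1}{(H+\Bmf(\gamma_0))e_0}=0$. So $J\chi_t=0$ at only finitely many times, and under $Q$ the next click almost surely avoids them.
\end{proof}

\subsection{The linearised flow and the observed subspaces}

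Put $K_t=K_{T,t}E_t$ and $\phi=\phi_T$. Then $K_t\phi_t=\phi$ and $\varrho_t=|\phi|_t^2$. For a bounded operator $O$ on $\Hs$ let
\[
O(t)=K_tOK_t^*,\qquad A(t)=K_t^{\otimes2}A\,(K_t^*)^{\otimes2}.
\]
Let $p=\kb\phi\phi$, $q=1-p$ and $\qq=q\hh$. We also regard $\qq$ as a real Hilbert space, with inner product $\re\ip\cdot\cdot$. Define a real-linear operator $\mathcal A_t$ on $\qq$ by
\begin{equation}\label{eq:At}
\ip w{\mathcal A_tu}=i\ip{w\otimes\phi}{A(t)\,\phi\otimes u}-i\ip{w\otimes u}{A(t)\,\phi\otimes\phi},\qquad u,w\in\qq .
\end{equation}
Set $S_tu=u_0$, where $\dot u_s=-\mathcal A_su_s$ and $u_t=u$, and write $S=S_T$. Then $\|S_t^{\pm1}\|\le e^{2T\|A\|}$. The operator $A(t)$ is self-adjoint and exchange symmetric, so $\im\ip w{\mathcal A_tu}$ is symmetric in $(u,w)$. Hence $S_t$ is symplectic:
\begin{equation}\label{eq:sympl}
\im\ip{S_tw}{S_tu}=\im\ip wu .
\end{equation}
For a bounded self-adjoint $X$ on $\hh$ put $\sfs_t(X)=S_tqX\phi$, and extend $\sfs_t$ complex-linearly to all bounded $X$.

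Define the closed real subspaces
\[
\xx_t=\{f\phi:\ f\in L^2(\Yc_t,P)\text{ real},\ \E_Pf=0\}\subset\qq,
\]
and let $\Pi_t$ be the real-orthogonal projection of $\qq$ onto $S\xx_t$. These projections increase from $\Pi_0=0$. They are strongly continuous because $\Yc_{t-}=\Yc_t=\Yc_{t+}$.

Finally, define $k_t=\int_0^t\dot k_s\,ds\in\hh\otimes\qq$ through the partial inner products
\begin{equation}\label{eq:k}
\langle e|_1\,\dot k_s=-i\,\sfs_s\big(\langle e|_1A(s)|\phi\rangle_1\big),\qquad e\in\hh .
\end{equation}
Proposition \ref{prop:lin} shows that such a vector exists, with $\|\dot k_s\|\le C$. The right side vanishes for $e\perp K_s\hh$, so $\dot k_s\in K_s\hh\otimes\qq$.

\subsection{The limit processes}

Let $Y$ have law $P$, and let $\xi$ be an independent isonormal Gaussian process on the real space $\qq$. For $v\in\qq$ put
\[
\zeta_t(v)=\xi(\Pi_tv)-i\,\xi(\Pi_t(iv)).
\]
This is complex-linear in $v$, and $\E|\zeta_t(v)|^2\le2\|v\|^2$. Its real and imaginary parts are Gaussian martingales with continuous variance, so we take them continuous.

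For $u\in\hh$ define the following functions of the record:
\[
\tau_t(u)=\varrho_t^{-1}\E_{Q'}\kb{K_t^*u}{\phi_t},\qquad
\mathsf D_t(u)=\tau_t(u)+\tau_t(u)^*-2\big(\re\Tr\tau_t(u)\big)\tg_t .
\]
Thus $\mathsf D_t(u)$ is the derivative of the filter when $\phi_t$ is moved in the direction $K_t^*u$. Since $\|\tau_t(u)\|_1\le|u|_t\,\varrho_t^{-1/2}$, the real-linear map $\mathsf D_t:\hh\to L^2(P;\Tc^1)$ has norm at most $4$. The limit processes are
\begin{equation}\label{eq:limit}
\tF_t=\mathsf D_t\big((1\otimes\zeta_t)k_t\big)(Y),\qquad
G_t(O)=\xi\big(\Pi_t\,\sfs_t(O(t))\big),
\end{equation}
where $O$ is bounded and self-adjoint on $\Hs$. Here $(1\otimes\zeta_t)k_t$ is a Gaussian vector in $\hh$ with second moment at most $2\|k_t\|^2$. Fix an orthonormal basis $(O_k)$ of $\Tc^2$ made of self-adjoint operators. We shall see that $G_t:=\sum_kG_t(O_k)O_k$ converges in $\Tc^2$.

\begin{remark}[A solvable case]
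Let $H=0$, let there be one diffusive channel with $L=L^*$ bounded, and let $A=L\otimes L$. With $u=qL\phi$, formula \eqref{eq:At} gives $\mathcal A_tx=-2(\im\ip ux)u$. So $S_t$ fixes $u$ and every element of $\xx_T$. It follows that $\Pi_t(iu)=0$ and $k_t=-it\,L\phi\otimes u$. Then \eqref{eq:limit} reads $\tF_t=-it\,G_t(L)[L,\tg_t]$.
\end{remark}

\section{Excitation bounds and expansions at finite $N$}\label{sec:finite}

\subsection{The excitation number}

Let $N\ge3$. We consider systems of $n\in\{N-1,N\}$ particles, both with coupling constant $1/N$. The evolution $\Uc$ of such a system is $K^{\otimes n}$ perturbed by $N^{-1}\sum_{i<j}A_{ij}-\sum_j\Bmf(\eta_t)_j$. Hence
\begin{equation}\label{eq:ip}
K_t^{\otimes n}\,\Uc_{t,s}=\Vc_{t,s}K_s^{\otimes n}\ \text{ on }\hh_s^{\otimes n},\qquad
\hP_t:=K_t^{\otimes n}\Psi_t=\Vc_{t,0}\phi^{\otimes n},
\end{equation}
where $\Vc$ is the unitary propagator on $\hh^{\otimes n}$ of
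\[
H^n_t=\frac1N\sum_{i<j}A_{ij}(t)-\sum_j\bb_j(t),\qquad \bb(t)=K_t\Bmf(\eta_t)K_t^* .
\]
Since $K_T=1$, we have $\hP_T=\Psi_T$.

Write $\omega_j(X)=\langle\phi|_jX|\phi\rangle_j$, and call $X$ \emph{centred} in slot $j$ if $\omega_j(X)=0$. The definition of $\eta$ gives $\omega_2(A(t))=\bb(t)$. With $\beta=\ip\phi{\bb\phi}$, the operator $\mathring A=A(t)-\bb_1-\bb_2+\beta$ is centred in both slots, and
\begin{equation}\label{eq:Hn}
H^n_t=\frac1N\sum_{i<j}\mathring A_{ij}-\frac{N-n+1}N\sum_j(\bb_j-\beta)+\text{a scalar}.
\end{equation}
Let $\Nc=1+\sum_jq_j$. Below, $\Gs$ is an auxiliary separable Hilbert space, placed in slot $0$.

\begin{lemma}[Centred sums]\label{lem:sums}
If $X$ is bounded on $\Gs\otimes\hh$ and centred in its $\hh$-slot, then
\[
\Big\|\sum_jX_{0j}\Xi\Big\|\le3\sqrt n\,\|X\|\,\|\Nc^{1/2}\Xi\|.
\]
If $X$ is bounded on $\Gs\otimes\hh\otimes\hh$ and centred in both $\hh$-slots, then
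\[
\Big\|\sum_{i\ne j}X_{0ij}\Xi\Big\|\le18\,n\,\|X\|\,\|\Nc\Xi\|.
\]
\end{lemma}

\begin{proof}
Call the eigenspace $\{\sum_jq_j=k\}$ the $k$th sector. In the first case $X=qXp+pXq+qXq$. Each block shifts the sector by a fixed amount, so it suffices to bound it on one sector. For unit vectors $\Xi,\Xi'$ in sectors $k$ and $k+1$,
\[
\Big|\sum_j\ip{q_j\Xi'}{X_{0j}p_j\Xi}\Big|\le\|X\|\Big(\sum_j\|q_j\Xi'\|^2\Big)^{1/2}\Big(\sum_j\|p_j\Xi\|^2\Big)^{1/2}\le\|X\|\sqrt{(k+1)n}.
\]
The other two blocks give $\sqrt{nk}$ and $k\le\sqrt{nk}$ in place of $\sqrt{(k+1)n}$.

In the second case there are nine blocks. Each has four projections, at least two of which are $q$. In the same estimate a projection $p$ contributes $n^{1/2}$ and a projection $q$ contributes $\min(n,k+2)^{1/2}$. So each block has norm at most $n(k+2)\|X\|$ on sector $k$.
\end{proof}

\begin{lemma}[Excitation bound]\label{lem:N}
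For $t\le T$, $\|\Nc\hP_t\|\le C$.
\end{lemma}

\begin{proof}
Apart from the scalar, \eqref{eq:Hn} shifts sectors by at most two and has norm at most $C(k+1)$ on sector $k$, by Lemma \ref{lem:sums}. Let $x_k$ be the norm of the component of $\hP_t$ in sector $k$. Then
\[
\frac d{dt}\|\Nc\hP_t\|^2=\ip{\hP_t}{i[H^n_t,\Nc^2]\hP_t}\le C\sum_{|k-l|\le2}(k+1)^2x_kx_l\le C\|\Nc\hP_t\|^2 .
\]
Since $\Nc\hP_0=\hP_0$, Gr\"onwall's lemma gives the claim.
\end{proof}

\subsection{Linearisation of fluctuation observables}

For $X$ bounded on $\Gs\otimes\hh$ and $v\in\qq$ put
\[
\Phi(X)=n^{-1/2}\sum_j\big(X_{0j}-\omega_j(X_{0j})\big),\qquad
Iv=\Vc_{T,0}\;n^{-1/2}\sum_j\phi^{\otimes(j-1)}\otimes v\otimes\phi^{\otimes(n-j)} .
\]
The map $I:\qq\to\hh^{\otimes n}$ is a complex-linear isometry.

\begin{proposition}[Linearisation]\label{prop:lin}
Let $X$ be bounded on $\Gs\otimes\hh$, let $g\in\Gs$ be a unit vector, and let $t\le T$. There is $\sigma\in\Gs\otimes\qq$ with $\|\sigma\|\le C\|X\|$ and $\langle e|_0\,\sigma=\sfs_t(\langle e|_0X|g\rangle_0)$ for all $e\in\Gs$. It satisfies
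\begin{equation}\label{eq:lin}
\big\|\Vc_{T,t}\Phi(X)(g\otimes\hP_t)-(1\otimes I)\sigma\big\|\le C\|X\|N^{-1/2}.
\end{equation}
In particular, for $X$ bounded and self-adjoint on $\hh$,
\begin{equation}\label{eq:linT}
\|\Phi(X)\Psi_T-I(SqX\phi)\|\le C\|X\|N^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $X$ is centred. Put $D=i[\mathring A_{12}(s),X_{02}]$ and $\Lambda_sX=\omega_2(D)$. The operator $D$ is centred in slot $1$. Therefore $\Lambda_sX$ is centred, and $D-(\Lambda_sX)_{01}$ is centred in both slots. Also $\|\Lambda_sX\|\le\|D\|\le8\|A\|\|X\|$. By \eqref{eq:Hn},
\[
i[H^n_s,\Phi(X)]=\frac{n-1}N\,\Phi(\Lambda_sX)+\frac1{N\sqrt n}\sum_{i\ne j}\big(D_{0ij}-(\Lambda_sX)_{0i}\big)-\frac{N-n+1}{N\sqrt n}\sum_ji[\bb_j,X_{0j}].
\]
Lemmas \ref{lem:sums} and \ref{lem:N} now give
\begin{equation}\label{eq:comm}
\big\|\big(i[H^n_s,\Phi(X)]-\Phi(\Lambda_sX)\big)(g\otimes\hP_s)\big\|\le C\|X\|N^{-1/2}.
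\end{equation}
Solve $X_s=X+\int_s^t\Lambda_rX_r\,dr$ by iteration, with strong integrals. The operators $X_s$ are centred, and $\|X_s\|\le C\|X\|$. The map $s\mapsto\Vc_{T,s}\Phi(X_s)(g\otimes\hP_s)$ is Lipschitz, and its derivative is bounded by \eqref{eq:comm} applied to $X_s$. Its value at $s=0$ is $(1\otimes I)\sigma$, where $\sigma:=X_0(g\otimes\phi)\in\Gs\otimes\qq$. This proves \eqref{eq:lin}.

It remains to identify $\sigma$. The map $\Lambda_s$ is complex-linear and commutes with taking matrix elements in slot $0$. So we may take $\Gs=\C$ and $X$ self-adjoint. Then each $X_s$ is self-adjoint. With $u_s=X_s\phi$ and $w\in\qq$,
\[
\ip w{(\Lambda_sX_s)\phi}=i\ip{w\otimes\phi}{\mathring A\,\phi\otimes u_s}-i\ip{w\otimes u_s}{\mathring A\,\phi\otimes\phi}=\ip w{\mathcal A_su_s},
\]
because $\bb_1+\bb_2-\beta$ contributes nothing when $w,u_s\perp\phi$. Hence $\dot u_s=-\mathcal A_su_s$, and $\sigma=u_0=S_tX\phi$.
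\end{proof}

\subsection{Removing the tagged particle}

A prime on $\Uc,\Vc,\Psi,\Phi,I,\Nc$ or $\PP$ refers to the system of particles $2,\dots,N$. Put
\[
\Psi^\circ=\phi\otimes\Psi'_T,\qquad \PP^\circ=|\Psi^\circ|_T^2\,Q^{\otimes N}=P\otimes\PP',\qquad
\Xi_t=\sqrt N\big((K_t\otimes\Uc'_{T,t})\Psi_t-\Psi^\circ\big).
\]

\begin{proposition}[Cavity expansion]\label{prop:cav}
We have $\Xi_t=\int_0^t\dot\Xi_s\,ds$, where
\[
\|\dot\Xi_s\|=\sqrt N\,\Big\|\Big(\frac1N\sum_{j\ge2}A_{1j}-\Bmf(\eta_s)_1\Big)\Psi_s\Big\|\le C,\qquad
\|\dot\Xi_s-(1\otimes I')\dot k_s\|\le CN^{-1/4}.
\]
\end{proposition}

\begin{proof}
Treat particle $1$ as the auxiliary slot. Then
\[
H^N_s-1\otimes H^{N-1}_s=\frac1N\sum_{j\ge2}A_{1j}(s)-\bb_1(s)=\frac{\sqrt{N-1}}N\,\Phi'(A(s))-\frac1N\bb_1(s)=:X_s .
\]
By \eqref{eq:ip}, $\Xi_t=\sqrt N\,\Vc'_{T,t}(\hP_t-\phi\otimes\hP'_t)$. So $\Xi_0=0$ and $\dot\Xi_s=-i\sqrt N\,\Vc'_{T,s}X_s\hP_s$. Lemmas \ref{lem:sums} and \ref{lem:N} give the first bound.

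Consequently $\Delta=\hP_s-\phi\otimes\hP'_s$ has norm at most $CN^{-1/2}$. Since $\|\Nc'\Delta\|\le C$, Cauchy--Schwarz gives $\|\Nc'^{1/2}\Delta\|\le CN^{-1/4}$. By Lemma \ref{lem:sums}, replacing $\hP_s$ by $\phi\otimes\hP'_s$ in $\dot\Xi_s$ costs at most $CN^{-1/4}$. Now apply \eqref{eq:lin} with $X=A(s)$ and $g=\phi$; by \eqref{eq:k}, $-i\sigma=\dot k_s$.
\end{proof}

\begin{corollary}[A priori bounds]\label{cor:apriori}
The total variation distance between $\PP^N$ and $\PP^\circ$ is at most $CN^{-1/2}$. Under $\PP^N$,
\begin{equation}\label{eq:mom}
\E\|\tF^N_t\|_1^2+\E\|G^N_t\|_2^2\le C .
\end{equation}
If $f:\Omega\to\Tc^2$ is bounded, self-adjoint valued and $P$-centred, then
\begin{equation}\label{eq:vec}
\E\Big\|N^{-1/2}\sum_jf(Y_j)\Big\|_2^2\le C\,\E_P\|f\|_2^2+CN^{-1}\sup\|f\|_2^2 .
\end{equation}
\end{corollary}

\begin{proof}
The first claim follows from $\|\Psi_T-\Psi^\circ\|\le CN^{-1/2}$.

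The projections onto two nonzero vectors $x,x'$ differ by at most $2\|x-x'\|/\|x\|$ in trace norm. For fixed records, apply this in $\Es^{\otimes N}$ to $x=\Psi_t$ and $x'=\phi_t\otimes\Psi'_t$, and take partial traces. This gives $\|\Gamma^{(1)}_t-\tg_t(Y_1)\|_1\le2|x-x'|_t/|x|_t$, which is trivially true where $x'=0$. Hence $\E\|\tF^N_t\|_1^2\le4\|\Xi_t\|^2\le C$.

For \eqref{eq:vec}, use \eqref{eq:lin} at $t=T$, with $\Gs=\Tc^2$ and $X$ the multiplication by $\kb{f(Y)}g$. The left side of \eqref{eq:vec} is $\|\Phi(X)(g\otimes\Psi_T)\|^2$, and $\|\sigma\|^2=\sum_k\|S(\Tr(O_kf)\phi)\|^2\le C\,\E_P\|f\|_2^2$.

Finally, let $\tF^{N,j}$ be the analogue of $\tF^N$ for particle $j$. Then
\begin{equation}\label{eq:Gsplit}
G^N_t=N^{-1/2}\sum_j\big(\tg_t(Y_j)-\eta_t\big)+N^{-1}\sum_j\tF^{N,j}_t ,
\end{equation}
and the two preceding bounds give the bound on $G^N$.
\end{proof}

\section{Conditioning and martingale limits}\label{sec:mart}

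Assumption \ref{ass} is in force. Consider either of the two systems, and let $\PP$ be the law of its records. For $\Xi\in\hh^{\otimes n}$ and $v\in\qq$ put
\[
\mu_t(\Xi)=\ip{\Psi_T}\Xi_t\big/|\Psi_T|_t^2,\qquad m_t(v)=\mu_t(Iv).
\]
Such ratios are known in physics as weak values \cite{AAV}. The numerator vanishes wherever the denominator does, so
\begin{equation}\label{eq:mu}
\E_\PP[Z\mu_t(\Xi)]=\ip{\Psi_T}{Z\Xi},\qquad Z\in L^\infty(\Yc^n_t).
\end{equation}
Thus $\mu_t(\Xi)$ is a $\PP$-martingale, which we take c\`adl\`ag. By Cauchy--Schwarz, $\E_\PP|\mu_t(\Xi)|^2\le\|\Xi\|^2$.

The next lemma is an elementary instance of the duality between symplectic complements and commutants \cite{RvD}. It is the step that needs nondegeneracy.

\begin{lemma}[Observables commuting with the record]\label{lem:comm}
Let $u\in\qq$ satisfy $\im\ip xu=0$ for all $x\in\xx_t$. Then there are bounded self-adjoint operators $X_\lambda$ on $\hh$, commuting with $L^\infty(\Yc_t)$, such that $qX_\lambda\phi\to u$ as $\lambda\to\infty$.
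\end{lemma}

\begin{proof}
For real $f\in L^\infty(\Yc_t)$, the number $\ip{f\phi}u=\ip{(f-\E_Pf)\phi}u$ is real. So $\ip\phi u_t$ is real. Let $1_\lambda$ be the indicator of $\{|u|_t^2\le\lambda\varrho_t\}$, and set
\[
X_\lambda w=1_\lambda\,\varrho_t^{-1}\big(\ip\phi w_t\,u+\ip uw_t\,\phi-\ip\phi u_t\,w\big).
\]
This operator is symmetric, commutes with $L^\infty(\Yc_t)$, and satisfies $|X_\lambda w|_t\le3\sqrt\lambda\,|w|_t$. Moreover $X_\lambda\phi=1_\lambda u$, which tends to $u$ because $\varrho_t>0$ almost surely.
\end{proof}

For a bounded real $P$-centred function $h$ of the record, $\Phi(h)$ is multiplication by $n^{-1/2}\sum_jh(Y_j)$.

\begin{proposition}[Conditioning is asymptotically a projection]\label{prop:reg}
Let $v\in\qq$, and write $\Pi_tv=S(f\phi)$ with $f\phi\in\xx_t$. For every real $P$-centred $h\in L^\infty(\Yc_t)$,
\[
\limsup_{N\to\infty}\|\re m_t(v)-\Phi(h)\|_{L^2(\PP)}\le C\|f-h\|_{L^2(P)} .
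\]
\end{proposition}

\begin{proof}
Define $u\in\qq$ by $v-\Pi_tv=iSu$. For $x\in\xx_t$, \eqref{eq:sympl} gives
\[
0=\re\ip{Sx}{iSu}=-\im\ip xu .
\]
Take $X_\lambda$ from Lemma \ref{lem:comm}. Since $Iv=IS(f\phi)+iISu$, estimate \eqref{eq:linT} gives
\[
\limsup_{N}\big\|Iv-\Phi(h)\Psi_T-i\Phi(X_\lambda)\Psi_T\big\|\le C\|f-h\|_{L^2(P)}+C\|u-qX_\lambda\phi\| .
\]
Apply the contraction $\mu_t$. Since $\Phi(h)$ is $\Yc^n_t$-measurable, $\mu_t(\Phi(h)\Psi_T)=\Phi(h)$. The self-adjoint operator $\Phi(X_\lambda)$ commutes with every real $Z\in L^\infty(\Yc^n_t)$. Hence $\ip{\Psi_T}{Z\Phi(X_\lambda)\Psi_T}$ is real, and by \eqref{eq:mu} so is $\mu_t(\Phi(X_\lambda)\Psi_T)$. Taking real parts therefore removes this term. Now let $\lambda\to\infty$.
\end{proof}

The following is the central limit theorem of \cite{BKS}, adapted to our time-dependent interaction.

\begin{proposition}[Statistics of the records]\label{prop:stat}
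Let $h$ be bounded, real and $P$-centred. Under $\PP$, the variable $\Phi(h)$ converges in law to a centred normal variable with variance $\|S(h\phi)\|^2$.
\end{proposition}

\begin{proof}
Write $\Phi=\Phi(h)$, $v=S(h\phi)$ and $\varphi(\theta)=\ip{\Psi_T}{e^{i\theta\Phi}\Psi_T}$. Let $u=S^{-1}(iv)$ and $X=\kb u\phi+\kb\phi u$. By \eqref{eq:linT}, $\Phi(X)\Psi_T=i\Phi\Psi_T+o(1)$. Hence
\[
\ip{\Psi_T}{[\Phi(X),e^{i\theta\Phi}]\Psi_T}=-2\varphi'(\theta)+o(1).
\]
On the other hand, a Taylor expansion in each slot gives, in operator norm,
\[
[\Phi(X),e^{i\theta\Phi}]=e^{i\theta\Phi}\Big(\frac{i\theta}n\sum_j[X,h]_j+O(\theta^2n^{-1/2})\Big).
\]
By Lemmas \ref{lem:sums} and \ref{lem:N}, $n^{-1}\sum_j[X,h]_j\Psi_T=\ip\phi{[X,h]\phi}\Psi_T+o(1)$. By \eqref{eq:sympl},
\[
\ip\phi{[X,h]\phi}=2i\im\ip u{h\phi}=2i\im\ip{iv}v=-2i\|v\|^2 .
\]
So $\varphi'(\theta)=-\theta\|v\|^2\varphi(\theta)+o(1)$, locally uniformly in $\theta$. As $\varphi(0)=1$, we get $\varphi(\theta)\to e^{-\theta^2\|v\|^2/2}$.
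\end{proof}

From now on $m$ belongs to the $N$-particle system, and $m'$ to the system without particle $1$. By Corollary \ref{cor:apriori}, convergence in law or in probability can be checked under either $\PP^N$ or $\PP^\circ$. A process defined almost surely for one of these measures is set to zero where it is undefined.

\begin{theorem}[Joint martingale limit]\label{thm:mart}
For finitely many $v_l\in\qq$, both $(m(v_l))_l$ and $(m'(v_l))_l$ converge in law in the Skorokhod space to the continuous process $(\zeta(v_l))_l$. Moreover $\sup_t|m_t(v)-m'_t(v)|\to0$ in probability for each $v\in\qq$.
\end{theorem}

\begin{proof}
Since $\im m_t(v)=-\re m_t(iv)$, it is enough to treat real parts. Let the $c_l$ be real. By Proposition \ref{prop:reg}, $\sum_lc_l\re m_{t_l}(v_l)$ is approximated in $L^2$ by statistics $\Phi(h)$ for which $S(h\phi)$ is arbitrarily close to $\sum_lc_l\Pi_{t_l}v_l$. Proposition \ref{prop:stat} then gives convergence of the finite-dimensional distributions.

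Tightness follows as in \cite{Loynes,Aldous}. Let $M=\re m(v)$, take a grid $(t_i)$, and put $s_i=\|(\Pi_{t_i}-\Pi_{t_{i-1}})v\|^2$. Doob's inequality gives
\[
\PP\Big(\sup_{t_{i-1}\le t\le t_i}|M_t-M_{t_{i-1}}|>2\lambda\Big)\le\lambda^{-1}\E\big(|M_{t_i}-M_{t_{i-1}}|-\lambda\big)_+ .
\]
As $M$ is bounded in $L^2$, the right side converges to its Gaussian value, which is at most $3s_i^2\lambda^{-4}$. The sum of these bounds is at most $3\lambda^{-4}\|v\|^2\max_is_i$, and this tends to zero with the mesh. So $M$ is tight, with continuous limit. The same argument applies to $m'$.

For bounded $h$ we have $\Phi(h)-\Phi'(h)=O(N^{-1/2})$ uniformly. By Proposition \ref{prop:reg}, $m_t(v)-m'_t(v)\to0$ in probability for each $t$. The modulus bound just proved makes this convergence uniform in $t$.
\end{proof}

We record the form in which the theorem is used. Call a sequence of c\`adl\`ag processes $X^N$, with values in a separable Banach space, \emph{asymptotically linear} if for each $\eps>0$ there is a finite sum
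\[
X^{N,\eps}_t=\sum_lc_l(t,Y_1)\,\re m_{t\wedge t_l}(v_l)
\quad\text{with}\quad
\limsup_N\PP^N\Big(\sup_t\|X^N_t-X^{N,\eps}_t\|>\eps\Big)\le\eps .
\]
Here the $c_l$ are measurable functionals with c\`adl\`ag paths, and $c_l,t_l,v_l$ do not depend on $N$. Sums and finite tuples of asymptotically linear sequences are asymptotically linear. So is a sequence that can be approximated, in the sense just displayed, by asymptotically linear ones.

\begin{lemma}[Passage to the limit]\label{lem:pass}
If $X^N$ is asymptotically linear, then the processes $X^\eps_t=\sum_lc_l(t,Y)\,\xi(\Pi_{t\wedge t_l}v_l)$ converge uniformly in probability to a c\`adl\`ag process $X$ as $\eps\to0$. The pair $(Y_1,X^N)$ converges in law to $(Y,X)$ in the Skorokhod topology, jointly with any fixed measurable functional of $Y_1$ with values in a Polish space. Given $Y$, the process $X$ is centred Gaussian.
\end{lemma}

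\begin{proof}
Replace $m$ by $m'$ and $\PP^N$ by $\PP^\circ$. Then $Y_1$ has law $P$ and is independent of $m'$. By Theorem \ref{thm:mart} and Skorokhod's representation, we may hold $Y_1=Y$ fixed and let finitely many $m'(v_l)$ converge uniformly, almost surely. Then $X^{N,\eps}\to X^\eps$ uniformly, for any finite set of values of $\eps$ at once.

It follows that $\sup_t\|X^\eps_t-X^{\eps'}_t\|$ exceeds $\eps+\eps'$ with probability at most $\eps+\eps'$. So $X^\eps$ has a limit $X$, which does not depend on the choice of approximants. The approximation theorem \cite[Thm.~3.2]{Bil} gives the convergence in law. Given $Y$, each $X^\eps$ is centred Gaussian, and this passes to the limit along an almost surely convergent subsequence.
\end{proof}

\section{The dynamic central limit theorem}\label{sec:clt}

\subsection{General measurements}

\begin{theorem}[Dynamic central limit theorem]\label{thm:main}
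Under Assumption \ref{ass}, the process $\tF$ of \eqref{eq:limit} has a c\`adl\`ag version, and
\[
(Y_1,\tF^N)\ \Longrightarrow\ (Y,\tF)\qquad\text{in }D([0,T];\R^{d_Y}\times\Tc^1).
\]
Jointly with this, for finitely many times $t$ and bounded self-adjoint operators $O$, the variables $G^N_t$ converge in law to $G_t$ in $\Tc^2$, and $\Tr(OG^N_t)$ converges in law to $G_t(O)$. The field $G$ is centred Gaussian and independent of $Y$. Given $Y$, the pair $(\tF,G)$ is centred Gaussian.
\end{theorem}

\begin{proof}
\emph{Step 1: expansion of the conditional state.} Work under $\PP^\circ$. For $\Xi,\Xi'\in\hh^{\otimes N}$ define a random trace-class operator $\{\Xi,\Xi'\}_t$ by
\[
\Tr\big(O\{\Xi,\Xi'\}_t\big)=\ip{\Xi'}{O(t)_1\Xi}_t\big/|\Psi^\circ|_t^2 .
\]
Up to the denominator, it is the conditional expectation of a partial trace of $\kb{(K_t^*)_1\Xi}{(K_t^*)_1\Xi'}$. Its trace norm is therefore at most $|\Xi|_t|\Xi'|_t/|\Psi^\circ|_t^2$. Conditional inner products factorise on product vectors, so
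\begin{equation}\label{eq:fact}
\{\Psi^\circ,\Psi^\circ\}_t=\tg_t(Y_1),\qquad \{e\otimes I'v,\Psi^\circ\}_t=m'_t(v)\,\tau_t(e)(Y_1).
\end{equation}
The isometry $K_t\otimes\Uc'_{T,t}$ on $\hh_t^{\otimes N}$ commutes with $L^\infty(\Yc^N_t)$ and intertwines $O_1$ with $O(t)_1$. It sends $\Psi_t$ to $\Psi^\circ+N^{-1/2}\Xi_t$. Hence, with $\sigma_t=\{\Xi_t,\Psi^\circ\}_t$, the state $\Gamma^{(1)}_t$ is the operator
\[
\tg_t+N^{-1/2}(\sigma_t+\sigma_t^*)+N^{-1}\{\Xi_t,\Xi_t\}_t
\]
divided by its trace. The variable $\mathsf r=\sup_t|\Xi_t|_t/|\Psi^\circ|_t$ is bounded in probability, by Lemma \ref{lem:max}(a) and Proposition \ref{prop:cav}. On $\{\mathsf r\le\sqrt N/4\}$, expanding the quotient gives
\begin{equation}\label{eq:step1}
\sup_t\big\|\tF^N_t-\big(\sigma_t+\sigma_t^*-2(\re\Tr\sigma_t)\tg_t\big)\big\|_1\le C\,\mathsf r^2N^{-1/2}.
\end{equation}

\emph{Step 2: finite-rank approximation.} Recall that $\dot k_s\in K_s\hh\otimes\qq$. By Lemma \ref{lem:max}(b) and the density of finite tensors, for each $\eps>0$ there is a finite sum
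\[
k^\eps_t=\sum_l\theta_l(t)\,e_l\otimes v_l\qquad\text{with}\qquad\|\dot k-\dot k^\eps\|_{L^1}\le\eps ,
\]
where $e_l\in K_{s_l}\hh$ and $\theta_l$ is real, Lipschitz and zero on $[0,s_l]$. Put
\[
\tF^{N,\eps}_t=\sum_l\theta_l(t)\big(\re m'_t(v_l)\;\mathsf D_t(e_l)+\im m'_t(v_l)\;\mathsf D_t(ie_l)\big)(Y_1).
\]
For $t\ge s_l$ we have $K_t^*e_l=K_{t,s_l}K_{s_l}^*e_l$. So the coefficients of this sum are c\`adl\`ag in $\Tc^1$, by (M3) for $K$.

By Proposition \ref{prop:cav}, the derivative of $\Xi_t-(1\otimes I')k^\eps_t$ has $L^1$ norm at most $\eps+CN^{-1/4}$. Lemma \ref{lem:max}(a), \eqref{eq:fact} and \eqref{eq:step1} therefore give
\[
\limsup_N\PP^\circ\Big(\sup_t\|\tF^N_t-\tF^{N,\eps}_t\|_1>\lambda\Big)\le C\eps^2\lambda^{-2}.
\]
By Theorem \ref{thm:mart} we may replace $m'$ by $m$, so $\tF^N$ is asymptotically linear. The limit of $\tF^{N,\eps}_t$ is $\mathsf D_t((1\otimes\zeta_t)k^\eps_t)(Y)$, which is within $4\sqrt2\,\eps$ of $\tF_t$ in $L^2$. Thus the process supplied by Lemma \ref{lem:pass} is a version of $\tF$.

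\emph{Step 3: the empirical field.} By \eqref{eq:ip},
\[
\Vc_{T,t}\Phi(O(t))\hP_t=\Uc_{T,t}\,N^{-1/2}\sum_j\big(O_j-\Tr(O\eta_t)\big)\Psi_t ,
\]
where $O_j$ denotes $O$ acting on particle $j$. Since $\Uc_{T,t}$ preserves $\ip\cdot\cdot_t$, the image of this vector under $\mu_t$ is the real variable $\Tr(OG^N_t)$. So \eqref{eq:lin} gives
\begin{equation}\label{eq:GO}
\big\|\Tr(OG^N_t)-\re m_t\big(\sfs_t(O(t))\big)\big\|_{L^2(\PP^N)}\le C\|O\|N^{-1/2}.
\end{equation}
With Theorem \ref{thm:mart}, this proves $\Tr(OG^N_t)\Rightarrow G_t(O)$. By Fatou's lemma and \eqref{eq:mom}, $\sum_k\E\,G_t(O_k)^2\le C$, so $G_t\in\Tc^2$.

Let $\pi_M$ be the projection of $\Tc^2$ onto the span of the basis vectors $O_k$ with $k>M$. Apply it to \eqref{eq:Gsplit}. Use \eqref{eq:vec} for the first sum, and exchangeability, Step 2 and \eqref{eq:mom} for the second. This gives
\[
\limsup_N\E\|\pi_MG^N_t\|_2\le C\big(\E_P\|\pi_M(\tg_t-\eta_t)\|_2^2\big)^{1/2}+\E\|\pi_M\tF_t\|_2 ,
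\]
and the right side tends to $0$ as $M\to\infty$. Together with \eqref{eq:GO},
\begin{equation}\label{eq:Gapprox}
\lim_{M\to\infty}\limsup_N\E\Big\|G^N_t-\sum_{k\le M}O_k\,\re m_t\big(\sfs_t(O_k(t))\big)\Big\|_2=0 .
\end{equation}
So for fixed $t$ the processes $s\mapsto1_{s\ge t}\,G^N_t$ and $s\mapsto1_{s\ge t}\Tr(OG^N_t)$ are asymptotically linear. Lemma \ref{lem:pass}, applied to finitely many of them together with $\tF^N$, gives the joint convergence and the conditional Gaussianity. The field $G$ is a deterministic linear function of $\xi$, so it is Gaussian and independent of $Y$.
\end{proof}

\subsection{The empirical field for bounded couplings}\label{ssec:G}

Consider \eqref{eq:sse} with $H$ self-adjoint and all couplings bounded. Let $\mathcal D\rho$ be the sum of $L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$ over all the couplings $L=L_a,J_b$, and put $\Lc_t\rho=-i[H+\Bmf(\eta_t),\rho]+\mathcal D\rho$. Equations that contain $H$ are understood in its interaction picture. Operator-valued equations are tested against bounded observables.

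\begin{theorem}[Functional limit of the empirical field]\label{thm:G}
In this setting, suppose that the record is nondegenerate. Then $G$ has a continuous version in $\Tc^2$, and $(Y_1,\tF^N,G^N)\Rightarrow(Y,\tF,G)$ in $D([0,T];\R^{d_Y}\times\Tc^1\times\Tc^2)$.
\end{theorem}

\begin{proof}
Write $\check X_t=e^{itH}X_te^{-itH}$. By It\^o's formula for the linear equation, $\check G^N_t-\int_0^t\check D_s\,ds$ is a $\PP^N$-martingale, where
\[
D_s=\mathcal DG^N_s-i[\Bmf(\eta_s),G^N_s]-\frac i{\sqrt N}\sum_j\Tr_{\ne j}[X^j_s,\Gamma^N_s],\qquad
X^j_s=\frac1N\sum_{l\ne j}A_{jl}-\Bmf(\eta_s)_j .
\]
Here $\Tr_{\ne j}$ traces out all particles except $j$. The $j$th commutator has trace norm at most $2|X^j_s\Psi_s|_s/|\Psi_s|_s$. By Proposition \ref{prop:cav}, this has $L^2(\PP^N)$ norm at most $CN^{-1/2}$. With \eqref{eq:mom} we obtain $\E\|D_s\|_2^2\le C$.

Take the grid $t_i=iT/J$, with $J$ prime. For $t_{i-1}\le t\le t_i$,
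\[
\big\|\check G^N_t-\E[\check G^N_{t_i}\,|\,\Yc^N_t]\big\|_2\le\E\Big[\int_{t_{i-1}}^{t_i}\|D_s\|_2\,ds\,\Big|\,\Yc^N_t\Big].
\]
By Doob's inequality, the supremum of the right side over one interval has second moment at most $CJ^{-2}$. So the supremum over all intervals has second moment at most $C/J$.

Next apply Doob's weak inequality to the conditional expectations of the error in \eqref{eq:Gapprox} at time $t_i$. Since $m$ is a martingale, we find that $G^N$ is approximated, uniformly in probability, by the process equal to
\[
\sum_{k\le M}e^{i(t_i-t)H}O_ke^{-i(t_i-t)H}\,\re m_t\big(\sfs_{t_i}(O_k(t_i))\big)\qquad\text{on }[t_{i-1},t_i),
\]
the last interval being closed. So $G^N$ is asymptotically linear, and Lemma \ref{lem:pass} applies. The limiting approximants are continuous except at interior grid points. A time in $(0,T)$ lies on at most one prime grid, so their uniform limit is continuous.
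\end{proof}

\subsection{The innovation coupling}\label{ssec:innov}

Suppose in addition that all channels are diffusive. Put
\[
\ell_a(\rho)=\sqrt{\kappa_a}\,\Tr\big((L_a+L_a^*)\rho\big),\qquad
\Mc_a[\rho]=\sqrt{\kappa_a}\,(L_a\rho+\rho L_a^*)-\ell_a(\rho)\rho ,
\]
and let $D\Mc_a$ be the derivative of $\Mc_a$. We suppress the index $a$ and sums over it. By Girsanov's theorem, the innovations $B_j=Y_j-\int_0^\cdot\ell(\Gamma^{(j)}_s)\,ds$ are independent Wiener processes under $\PP^N$. Likewise $W(Y)=Y-\int_0^\cdot\ell(\tg_s(Y))\,ds$ is a Wiener process under $P$. The comparison filter of \cite{Kol21,Kar} is the solution of
\begin{equation}\label{eq:gamma}
d\gamma_t=\Lc_t\gamma_t\,dt+\Mc[\gamma_t]\,dB_1(t)
\end{equation}
started at $\gamma_0$, and $F^N$ is given by \eqref{eq:FG}.

\begin{theorem}[Limit under the innovation coupling]\label{thm:innov}
Let $\Hs$ be separable, $H$ self-adjoint, and $A$ and the $L_a$ bounded. Let there be no counting channels, and let $\gamma_0$ and the efficiencies be arbitrary. Then \eqref{eq:gamma} has a unique state-valued solution, and
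\[
(B_1,F^N,G^N)\ \Longrightarrow\ (W,\tF+R,G)\qquad\text{in }C([0,T];\R^{d_Y}\times\Tc^1\times\Tc^2).
\]
Here $W=W(Y)$, and $R$ is the unique solution, bounded in $L^2$ for the trace norm, of
\begin{equation}\label{eq:R}
dR_t=\big(\Lc_tR_t+\Mc[\tg_t]\,\ell(\tF_t)\big)dt+D\Mc[\tg_t](R_t)\,dW_t,\qquad R_0=0,
\end{equation}
with $\tg_t=\tg_t(Y)$. The field $G$ is independent of $W$. Given $W$, the pair $(\tF+R,G)$ is centred Gaussian.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:nd}(a), Theorems \ref{thm:main} and \ref{thm:G} apply. All processes now have continuous paths.

\emph{Step 1: a lift to $\Es$.} For $x\in\Es$ put $\nu(x)=2\sqrt\kappa\,\re\ip x{Lx}_\Es$ and
\[
\mathsf f_t(x)=\big(-i\Bmf(\eta_t)-\tfrac12L^*L+\tfrac12\sqrt\kappa\,\nu(x)L-\tfrac18\nu(x)^2\big)x,\qquad
\mathsf g(x)=\big(\sqrt\kappa\,L-\tfrac12\nu(x)\big)x .
\]
These maps have bounded first and second real derivatives on bounded sets. Under $\PP^N\otimes Q'$, consider the equation
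\begin{equation}\label{eq:lift}
dx=\big(-iHx+\mathsf f_t(x)\big)dt+\mathsf g(x)\,(dB_1+u_t\,dt)+\sqrt{1-\kappa}\,Lx\,dY',\qquad x_0=\psi_0 .
\end{equation}
By It\^o's formula, $\widetilde\psi_t=(\varrho_t^{-1/2}\phi_t)(Y_1)$ solves it with $u=N^{-1/2}h^N$, where $h^N=\ell(\tF^N)$.

For $u=0$, cut off $\nu$ smoothly outside the ball of radius $2$ in $\Es$. The coefficients become Lipschitz, and Picard iteration gives a strong solution $\psi$. Inside the ball, $d\|\psi\|_\Es^2=\nu(\psi)(1-\|\psi\|_\Es^2)\,dB_1$. So $\|\psi\|_\Es\equiv1$, and the cutoff is never active. By It\^o's formula, $\gamma=\E_{Q'}\kb\psi\psi$ solves \eqref{eq:gamma}.

Let $\gamma,\gamma'$ be two state-valued solutions. In the equation for $\Tr(O(\gamma-\gamma'))$, each term is a bounded random scalar times $\Tr(O'(\gamma-\gamma'))$, with $O'$ deterministic and bounded. Gr\"onwall's lemma for $\sup_{\|O\|\le1}\E|\Tr(O(\gamma_t-\gamma'_t))|^2$ gives uniqueness. The same argument gives uniqueness for \eqref{eq:R}.

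Under $P$, the filter $\tg(Y)$ solves \eqref{eq:gamma} with $W$ in place of $B_1$. It is therefore a functional of $W$, and $Y$ and $W$ generate the same $\sigma$-field.

\emph{Step 2: linearisation in $u$.} For a real process $h$, predictable for the filtration of the records, let $z[h]$ solve
\[
dz=\big(-iHz+D\mathsf f_t(\psi)z+\mathsf g(\psi)h_t\big)dt+D\mathsf g(\psi)z\,dB_1+\sqrt{1-\kappa}\,Lz\,dY',\qquad z_0=0,
\]
and put $R[h]=\E_{Q'}(\kb{z[h]}\psi+\kb\psi{z[h]})$. By It\^o's formula, $R[h]$ solves \eqref{eq:R} with $(\gamma,B_1,h)$ in place of $(\tg,W,\ell(\tF))$. Doob's inequality on the product space and Gr\"onwall's lemma give
\begin{equation}\label{eq:Rh}
\E\sup_t\|R[h]_t\|_1^2\le4\,\E\sup_t\|z[h]_t\|_\Es^2\le C\,\E\int_0^T|h_t|^2dt .
\end{equation}
The same estimate and \eqref{eq:mom} show that $\Delta=\sqrt N(\widetilde\psi-\psi)$ satisfies $\E\sup_t\|\Delta_t\|_\Es^2\le C$.

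By Taylor's formula, $\Delta-z[h^N]$ solves the equation of $z[0]$ with extra drift and noise terms of norm at most $CN^{-1/2}\|\Delta\|_\Es(\|\Delta\|_\Es+|h^N|)$. Stop when $\|\Delta\|_\Es$ reaches $\lambda$. Up to that time, the expected supremum of $\|\Delta-z[h^N]\|_\Es^2$ is at most $C\lambda^2/N$. The stopping occurs with probability at most $C\lambda^{-2}$. So $\Delta-z[h^N]\to0$ uniformly in probability. Since $F^N=\tF^N+\sqrt N(\tg(Y_1)-\gamma)$, it follows that
\begin{equation}\label{eq:FR}
\sup_t\|F^N_t-\tF^N_t-R[h^N]_t\|_1\longrightarrow0\quad\text{in probability}.
\end{equation}

\emph{Step 3: the limit.} By Theorem \ref{thm:main}, $h^N$ is tight in the space of continuous paths. So it is uniformly close, in probability, to its left-endpoint step approximation on a fine grid $(t_i)$. Stopping in \eqref{eq:Rh} gives
\[
\PP^N\Big(\sup_t\|R[h]_t\|_1>\lambda\Big)\le C\eps\lambda^{-2}+\PP^N\Big(\int_0^T|h_t|^2dt>\eps\Big).
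\]
Hence $R[h^N]$ is approximated, uniformly in probability, by $\sum_ih^N_{t_i}\,c_i(B_1)$. Here $c_i(B_1)=R[1_{(t_i,t_{i+1}]}]$ is a measurable functional of $B_1$ that does not depend on $N$ and vanishes before $t_i$.

Now $B_1-W(Y_1)=-N^{-1/2}\int_0^\cdot h^N_s\,ds$ tends to $0$. The law of $B_1$ is Wiener measure, and the law of $W(Y_1)$ tends to it in total variation. By Lusin's theorem, $c_i(B_1)-c_i(W(Y_1))\to0$ uniformly in probability.

Since $\tF^N$ is asymptotically linear, so is $\sum_ih^N_{t_i}\,c_i(W(Y_1))$. Its limit is $\sum_i\ell(\tF_{t_i})\,c_i(W)$. On the limit space we use the filtration $\Yc_t\vee\sigma(\xi)$, for which $W$ is a Wiener process. There \eqref{eq:Rh} shows that these sums tend to $R[\ell(\tF)]=R$ as the mesh tends to zero. By \eqref{eq:FR}, $F^N$ is asymptotically linear with limit $\tF+R$. Lemma \ref{lem:pass}, applied to $(F^N,G^N)$ and the functional $W(Y_1)$, completes the proof.
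\end{proof}

\begin{corollary}[The finite-dimensional homodyne model]\label{cor:Kar}
In the setting of \cite{Kar}, the triple $(B_1,F^N,G^N)$ converges along the full sequence, with no further hypothesis. In the system \eqref{eq:Kar}, $\mathcal W$ is Gaussian and independent of $W$, and $(V,\mathcal W)$ is Gaussian given $W$.
\end{corollary}

\begin{proof}
Under $\PP^N$, the state $\Gamma^N$ solves the nonlinear $N$-particle equation of \cite{Kar}, driven by the $B_j$. That equation is pathwise unique, so the laws agree with those of \cite{Kar}, and Theorem \ref{thm:innov} applies. By \cite[Thm.~13.3]{Kar}, the limit satisfies \eqref{eq:Kar}. The first equation expresses $\mathcal W$ as a deterministic linear functional of $G$. The second expresses $V$ as a limit in probability of Riemann sums which, given $W$, are linear in $(F,G)$.
\end{proof}

\begin{remark}[Why the Gaussianity is conditional]
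The conditional statements of \cite{Kar} give $V$ a deterministic bracket $\int_0^\cdot\Sigma_t\,dt$. There is a geometric obstruction to this. For pure states and perfect detection, $F_t=\tF_t+R_t$ has the form $\kb x{\psi_t}+\kb{\psi_t}x$, so $\Tr(\gamma_tF_t)=\Tr F_t=0$. Apply It\^o's formula to this identity. Since $V$ is orthogonal to $W$, we get $\int_0^\cdot\Tr(\gamma_t\,dV_t)=0$. A deterministic bracket would thus satisfy $\Sigma_t(\gamma_t,\gamma_t)=0$ almost surely, for almost every $t$. If the support of the law of $\gamma_t$ spans the self-adjoint matrices for almost every $t$, this forces $V=0$.
\end{remark}

\section{Status and further directions}\label{sec:status}

\subsection{What the results depend on}

Theorem \ref{thm:main} uses Assumption \ref{ass} and nothing else. For unbounded couplings, conservativity of the one-particle equation is an input, supplied for instance by \cite{FM}. The only result of \cite{Kar} that we use is its Theorem 13.3, and only to relate our limit to the system \eqref{eq:Kar}. The decorrelation conjecture of that paper is bypassed, not decided.

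\subsection{Open questions}

\emph{Degenerate records.} Nondegeneracy fails if the mean-field state never triggers an ideal counter, and our results say nothing about that case. We have also not verified it for position measurement at efficiency exactly one.

\emph{Unbounded couplings.} For these, $G^N$ is treated only through its finite-dimensional distributions, and the innovation coupling is not treated.

\emph{Rates and singular interactions.} The truncations in Proposition \ref{prop:reg} give no rate of convergence in law; a rate would need higher integrability of the functions being truncated. Section \ref{sec:finite} uses the boundedness of $A$ throughout, so the Coulomb interaction is not covered.

\end{document}
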